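# Exact oracle inequalities with a log log remainder for classifiers and sigmoid units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\eta(x)=\mathbb P\{Y=1\mid X=x\}$ from $n$ i.i.d. observations. We ask by how much the mean squared error must exceed the approximation error of a model when nothing is assumed about the distribution. For $\{0,1\}$-valued models of VC dimension $V$, we lower the known bound $(V/n)\log(n/V)$ to $(V/n)\log\log(n/V)$. The iterated logarithm is necessary for every such model with infinite star number, and for no other. For half-spaces in dimension $d\ge3$, and for the logistic, probit and truncated linear models with unrestricted coefficients, the optimal order is $(d/n)\log\log(n/d)$. The upper bounds extend to countably many models. All bounds are in expectation, and the estimator need not belong to the model.

## 1. Introduction

A model $\mathcal F$ for the conditional probability $\eta$ of a binary response is seldom exactly right. One then wants an estimator $\hat\eta$ that does almost as well as the best member of $\mathcal F$. Let $\|\cdot\|$ be the $L_2$ norm under the law of $X$, and put

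$$
R_n(\mathcal F)=\inf_{\hat\eta}\ \sup\Big\{\mathbb E\|\hat\eta-\eta\|^2-\inf_{f\in\mathcal F}\|f-\eta\|^2\Big\}. \tag{1.1}
$$

The supremum runs over all distributions of $(X,Y)$. Thus $R_n(\mathcal F)$ is the smallest remainder in an oracle inequality with leading constant one. It is also called the minimax regret.

The note [S] from which we start treats least squares over VC-graph classes of dimension $V$, with sigmoid networks in mind. Its remainder has order $V\log n/n$, and its leading constant exceeds one unless the class is convex. It observes that the logarithm is superfluous for linear spaces. This raises the question of what the right remainder is for nonlinear models.

Rakhlin, Sridharan and Tsybakov (2017) reached leading constant one by aggregation. They proved $R_n(\mathcal F)\le C(V/n)\log(en/V)$ for all VC-graph classes; see also Liang, Rakhlin and Sridharan (2015). Bousquet and Zhivotovskiy (2021) obtain the same order for classes of *classifiers*, by which we mean $\{0,1\}$-valued functions. It appears again in the Hellinger bounds of Baraud and Chen (2020) for logistic regression. The order $V/n$ is known for linear spaces (Forster and Warmuth (2002)), and for classifiers when $\eta\in\mathcal F$ (Haussler, Littlestone and Warmuth (1994)). To our knowledge, the order of (1.1) was not known for half-spaces or for the logistic model.

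We show that it is neither of the two candidates. Write $\mathrm{LL}(x)=\log\log(16+x)\ge1$. For both models, and uniformly in $3\le d\le n$,

$$
R_n(\mathcal F)\asymp\frac dn\,\mathrm{LL}\Big(\frac nd\Big). \tag{1.2}
$$

The upper bound holds for every class of classifiers, with $d$ replaced by the VC dimension. For an individual class of classifiers, $R_n$ is either $O(1/n)$, or of exact order $\log\log n/n$, or bounded away from zero. Our general upper bound, Theorem 2.2, also contains the logarithmic bound for arbitrary VC-graph classes.

The idea is the following. A Bernoulli variable whose mean is within $e^{-\lambda}$ of $0$ or $1$ is subgaussian with variance factor of order $1/\lambda$. Exponential weighting can therefore run at rate $\lambda$ wherever the candidates nearly agree on a value close to $0$ or $1$. We put the other design points aside without reading their labels. The model has less entropy on the points put aside, so they can be treated in a second pass at rate $\lambda/2$, and so on. There are $\log\log n$ passes and each costs $V/n$. The lower bound shows that the number of passes reflects a real obstacle.

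Section 2 contains the results for one model and Section 3 those for a sequence of models. The multi-pass construction is deterministic and is given in Section 4. We make no claim about computing time or about the size of the constants.

## 2. Oracle inequalities

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y\in\{0,1\}$. All models consist of $[0,1]$-valued functions. Put $S(f)=\mathbb E(Y-f(X))^2$, so that

$$S(f)-S(g)=\|f-\eta\|^2-\|g-\eta\|^2 .$$

We write $|\cdot|$ for the unnormalized Euclidean norm. The letters $C$ and $c$ denote positive numerical constants that may change from line to line. As is customary, we assume that the suprema and selections below are measurable.

**Definition 2.1.** Let $D,B\ge1$. The class $\mathcal F$ is *of type $(D,B)$* if, for all $1\le N\le n$ and all points $x_1,\dots,x_N$, the set $G=\{(f(x_i))_{i\le N}:f\in\mathcal F\}$ has the following two properties.

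* **(A1)** For $0<\varepsilon\le1$, the set $G$ is covered by at most $(e/\varepsilon)^D$ balls of $\ell_1$-radius $\varepsilon N$.
* **(A2)** Suppose that $g^0\in G$ has all its coordinates in $[t,1-t]$, where $0<t\le1/2$. Then, for $0<\delta\le\sqrt D\le R$, the set $\{g\in G:|g-g^0|\le R\}$ is covered by at most $(BR/(t\delta))^D$ Euclidean balls of radius $\delta$.

The centres of the balls can always be taken in $[0,1]^N$.

By Haussler (1995), a class of VC-graph dimension (pseudo-dimension) $V\ge1$ has $L_1$ covering numbers at most $e(V+1)(2e/\varepsilon)^V$ under every probability measure. Hence it satisfies (A1) with $D=4V$. This gives two examples.

* A class of classifiers is of type $(4V,1)$, because (A2) is vacuous.
* Any VC-graph class is of type $(8V,n/V)$ when $n\ge8V$. To see this, apply (A1) with $\ell_1$-radius $\min(\delta^2,N)$.

**Theorem 2.2.** *If $\mathcal F$ is of type $(D,B)$, there is an estimator $\hat\eta$ such that, for every distribution of $(X,Y)$,*

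$$
\mathbb E\|\hat\eta-\eta\|^2\le\inf_{f\in\mathcal F}\|f-\eta\|^2+\frac{CD}{n}\Big\{\mathrm{LL}\Big(\frac nD\Big)+\log B\Big\}.
$$

We use the leave-one-out device of Haussler, Littlestone and Warmuth (1994). A *leave-one-out rule* maps $N$ points and labels $y\in\{0,1\}^N$ to a vector $\hat p\in[0,1]^N$ whose $i$th coordinate does not depend on $y_i$. Given $N-1$ observations and a new point $x$, insert $x$ in position $i$ and compute $\hat p_i$. Let $\hat\eta(x)$ be the average of these values over $i$. Convexity and exchangeability give

$$
\mathbb E\,S(\hat\eta)\le N^{-1}\,\mathbb E|y-\hat p|^2, \tag{2.1}
$$

where on the right the rule is applied to an i.i.d. sample of size $N$.

*Proof of Theorem 2.2.* We may assume $n\ge8D$, since otherwise the bound is trivial. Let $m=\lfloor n/2\rfloor$. Let $f_0\in\mathcal F$ minimize the average squared error on the first $m$ observations to within $1/m$. Fix $f^*\in\mathcal F$ and put $\Delta=\|f_0-f^*\|^2$. We first show that there is a random variable $Z\ge0$ with

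$$
S(f_0)-S(f^*)\le\Delta/4+Z,\qquad \mathbb EZ\le C(D/n)\log(en/D). \tag{2.2}
$$

Let $\phi_f=(f-f^*)^2$ and $\psi_f=(y-f)^2-(y-f^*)^2-\phi_f/8$. Let $P$ be the true distribution and $P_m$ the empirical one. The first inequality in (2.2) holds with

$$
Z=\frac1m+\sup_{f\in\mathcal F}\Big\{(P-P_m)\psi_f-\tfrac18(P+P_m)\phi_f\Big\}.
$$

Introduce a second sample and swap observations at random. This bounds the expectation of the supremum by

$$
\frac2m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i\le m}\Big\{\epsilon_i\psi_f(X_i,Y_i)-\tfrac18\phi_f(X_i)\Big\},
$$

where the $\epsilon_i$ are independent random signs. At a cost of $CD$ in the sum, we may replace $f$ by one of the at most $(em/D)^D$ centres given by (A1). Since $\psi_f^2\le9\phi_f$, the sum $\Sigma$ belonging to each centre satisfies $\mathbb E_\epsilon e^{\Sigma/36}\le1$. The expected maximum is therefore at most $36D\log(em/D)$, and (2.2) follows.

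Now take $N=m+1$ and $\kappa=1/(8\log(en/D))$. For any $N$ points, let $G$ be the restriction of $\mathcal F\cup\frac12(f_0+\mathcal F)$ to those points, and let $g^0$ be the restriction of $f_0$. The hypotheses of Theorem 4.2 hold with $(4D,B)$. For (A2), use the covers of $\mathcal F$ with parameters $2R$ and $\delta/2$, together with the inequality $2(4x)^D\le x^{4D}$ for $x\ge2$.

Let $\hat\eta$ be obtained from the rule of Theorem 4.2 and the next $m$ observations. By (2.1), for both $f=f^*$ and $f=(f_0+f^*)/2$,

$$
\mathbb E[S(\hat\eta)\mid f_0]\le S(f)+\kappa\Delta+\frac{CD}{n}\log\frac{eB}{\kappa}. \tag{2.3}
$$

As in Audibert (2007) and Bousquet and Zhivotovskiy (2021), the midpoint gains when $\Delta$ is large:

$$
S\Big(\frac{f_0+f^*}2\Big)=\frac{S(f_0)+S(f^*)}2-\frac\Delta4\le S(f^*)+\frac Z2-\frac\Delta8 .
$$

Average the two instances of (2.3), giving weight $8\kappa$ to the midpoint. The terms in $\Delta$ cancel, and we obtain

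$$
\mathbb E\,S(\hat\eta)\le S(f^*)+4\kappa\,\mathbb EZ+\frac{CD}n\log\frac{eB}\kappa .
$$

Finally $\kappa\,\mathbb EZ\le CD/n$, and the estimator does not depend on $f^*$. ∎

The next result shows that the iterated logarithm is not an artefact of the proof.

**Theorem 2.3.** *Let $x_0,\dots,x_N$ be distinct points carrying a fixed binary labelling, and let $k\ge1$. Suppose that every labelling obtained by changing at most $k$ of the labels at $x_1,\dots,x_N$ is a limit of restrictions of members of $\mathcal F$. There is a numerical integer $C_0$ such that, if $\min(n,N)\ge C_0k$, then*

$$
R_n(\mathcal F)\ge c\,\frac kn\,\mathrm{LL}\Big(\frac{\min(n,N)}k\Big).
$$

*Proof.* By exchanging $0$ and $1$ at some of the points, we may assume that the fixed labelling is zero. For an integer $K\ge0$, put

$$
s=\frac{K+1}{30},\qquad b=300(K+2)^4e^{K+1},\qquad b_j=b^{4^{K-j}}\ \ (0\le j\le K),\qquad M=\lceil(K+2)b_0\rceil .
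$$

Take the largest $K$ for which $(K+1)M\le\min(n,N)/k$. It exists if $C_0$ is large enough. Since $\log\log((K+1)M)\le C(K+1)$ for every $K$, maximality gives $s\ge c\,\mathrm{LL}(\min(n,N)/k)$.

Give mass $s/n$ to each of $x_1,\dots,x_{kM}$, and the remaining mass to $x_0$. Let $\eta(x_0)=0$. Draw the other values $\eta(x_a)$ independently from the law $\nu$ that has

* mass $1/M$ at $1$,
* mass $b_j^{1+2j}/M$ at $b_j^{-2}$, for $0\le j\le K$,
* the remaining mass at $0$.

This is a probability law because $b_j^{1+2j}\le b_0$. The purpose of the $j$th atom is to produce so many points showing $j$ ones that such a point is not worth betting on.

For $0\le y\le K$ we have

$$
M\int z^{y+1}\,d\nu(z)=1+\sum_{j=0}^Kb_j^{2(j-y)-1}\le(K+2)\,b_y^{1/4}. \tag{2.4}
$$

Indeed, the terms with $j\le y$ are at most $1/b$, and the term with $j=y+i$ equals $b_y^{(2i-1)4^{-i}}$. For $y=K$, the left side of (2.4) is at most $2$.

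Let $\bar p$ be the posterior mean of $\eta(x_a)$. It depends only on the number $m$ of observations at $x_a$ and the number $y$ of ones among them. For $y\le\min(K,m)$, apply (2.4) in the numerator and keep only the atom $b_y^{-2}$ in the denominator:

$$
\mathbb P(y\mid m)\,\bar p^{\,2}=\binom my\frac{\big(\int z^{y+1}(1-z)^{m-y}d\nu\big)^2}{\int z^{y}(1-z)^{m-y}d\nu}\le\binom my2^m\frac{(K+2)^2}{M\sqrt b}.
$$

Since $\mathbb E4^m\le e^{3s}$, these values of $y$ contribute at most $1/(17M)$ to $\mathbb E\bar p^{\,2}$. The remaining values contribute at most

$$
\mathbb P\{y>K\}\le\binom n{K+1}\Big(\frac sn\Big)^{K+1}\int z^{K+1}d\nu\le\frac e{30}\cdot\frac2M .
$$

Hence $\mathbb E\bar p^{\,2}\le1/(4M)$.

Now $S(0)-S(\hat\eta)$ is the integral of $2\eta\hat\eta-\hat\eta^2$. For any estimator, its expectation over the prior and the data is therefore at most

$$
\frac sn\cdot kM\cdot\mathbb E\bar p^{\,2}\le\frac{sk}{4n}.
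$$

On the other hand, split the $kM$ points into $k$ groups of size $M$. Each group contains a point with $\eta=1$ with probability at least $1-1/e$. Choose one such point from every group that has one, and consider the indicator of the chosen points. This shows that

$$
\mathbb E\Big[S(0)-\inf_{f\in\mathcal F}S(f)\Big]\ge(1-1/e)\frac{sk}n .
$$

Consequently $R_n(\mathcal F)\ge sk/(3n)$. ∎

The *star number* $\mathfrak s$ of a class of classifiers was introduced by Hanneke and Yang (2015). It is the supremum of all $N$ for which there are points $x_1,\dots,x_N$ and functions $f_0,\dots,f_N\in\mathcal F$ such that, on these points, $f_a$ differs from $f_0$ exactly at $x_a$. It is at least the VC dimension.

**Corollary 2.4.** *Let $\mathcal F$ be a class of classifiers with VC dimension $V\ge1$ and star number $\mathfrak s$. If $V<\infty$, then $R_n(\mathcal F)\le C(V/n)\,\mathrm{LL}(n/V)$. Moreover, for all $n$:*

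1. *if $\mathfrak s<\infty$, then $R_n(\mathcal F)\le C_{\mathfrak s}/n$, where $C_{\mathfrak s}$ depends only on $\mathfrak s$;*
2. *if $V<\infty$ and $\mathfrak s=\infty$, then $c\,\mathrm{LL}(n)/n\le R_n(\mathcal F)\le CV\,\mathrm{LL}(n)/n$;*
3. *if $V=\infty$, then $R_n(\mathcal F)\ge c$.*

*Proof.* The general bound is Theorem 2.2. The lower bounds follow from Theorem 2.3 with $k=1$ and $k=n$ respectively, because $R_n$ is nonincreasing in $n$.

For part 1, let $G$ be the restriction of $\mathcal F$ to $n+1$ points. Let $\rho$ be the law on $G$ proportional to $\gamma^{-|y-g|^2}$, with $\gamma=5/4$, and put $q_i=\rho\{g_i\ne y_i\}$. Let $\hat p_i$ be the mean of $g_i$ under the corresponding law with coordinate $i$ omitted from the exponent. Then

$$
(y_i-\hat p_i)^2=\Big(\frac{5q_i}{4+q_i}\Big)^2\le q_i-\tfrac12q_i(1-q_i).
$$

Let $H(\rho)$ denote the entropy. From the form of $\rho$, we have $\sum q_i\le\min_G|y-g|^2+H(\rho)/\log\gamma$. Two independent draws from $\rho$ have mean squared distance $2\sum q_i(1-q_i)$. Hence some $g^0\in G$ satisfies $\int|g-g^0|^2d\rho\le2\sum q_i(1-q_i)$. The variational formula for entropy now gives

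$$
|y-\hat p|^2\le\min_G|y-g|^2+\log_\gamma\sum_{g\in G}\gamma^{-|g-g^0|^2/4}.
$$

Consider those sets $\{i:g_i\ne g_i^0\}$ that have at most $r$ elements. In a minimal subfamily with the same union, every set has an index belonging to no other. These indices form a star, so the union has at most $\mathfrak sr$ elements. By Sauer's lemma there are at most $(\mathfrak sr+1)^{\mathfrak s}$ such sets. The last sum is thus bounded in terms of $\mathfrak s$, and (2.1) completes the proof. ∎

We turn to a single sigmoid unit. Let $\sigma$ be nondecreasing with limits $0$ and $1$ at $\mp\infty$. Suppose that, for some $A\ge1$,

$$
\sigma\text{ is $A$-Lipschitz}\quad\text{and}\quad\sigma'\ge A^{-1}\min(\sigma,1-\sigma)^A\ \text{ almost everywhere}. \tag{2.5}
$$

The logistic, normal and Cauchy distribution functions satisfy (2.5) with $A=2$. So does truncation to $[0,1]$. Put

$$
\mathcal F_{\sigma,d}=\{x\mapsto\sigma(\beta\cdot x):\beta\in\mathbb R^d\}.
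$$

**Lemma 2.5.** *Under (2.5), the class $\mathcal F_{\sigma,d}$ is of type $(C_Ad,1)$, where $C_A$ depends only on $A$.*

*Proof.* The VC-graph dimension is at most $d$, which gives (A1). For (A2), let $g_i^0=\sigma(\beta_0\cdot x_i)\in[t,1-t]$, and let $R^2\ge\max(d,\delta^2)$. By (2.5),

$$
|\sigma((\beta_0+u)\cdot x_i)-g^0_i|\ge A^{-1}(t/2)^A\min(|u\cdot x_i|,1).
$$

So every $u$ whose image lies within $R$ of $g^0$ satisfies

$$
\sum_i\min\{(u\cdot x_i)^2,1\}\le\Gamma:=A^2(2/t)^{2A}R^2 .
$$

Let $\mathcal P$ be a finite set of such $u$ whose images are more than $\delta$ apart. It suffices to bound the cardinality of $\mathcal P$.

We use leverage scores with respect to a uniform subsample, as in Cohen et al. (2015). Let $T$ contain each index independently with probability $q=d/(2\Gamma)\le1/2$. Define

$$
\tau_i(T)=\sup\Big\{(u\cdot x_i)^2:\sum_{j\in T}(u\cdot x_j)^2\le1\Big\}\in[0,\infty].
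$$

For $i\in T$ these are the usual leverage scores, so $\sum_{i\in T}\tau_i(T)\le d$. Rescaling $u$ shows that $\min\{\tau_i(T),1\}\le2\tau_i(T\cup\{i\})$. Therefore

$$
\mathbb E\sum_i\min\{\tau_i(T),1\}\le\frac2q\,\mathbb E\sum_{i\in T}\tau_i(T)\le4\Gamma. \tag{2.6}
$$

Fix $u\in\mathcal P$. At most $\Gamma$ indices have $|u\cdot x_i|>1$, and $T$ avoids all of them with probability at least $(1-q)^\Gamma\ge e^{-d}$. Condition on this event, apply (2.6) to the other indices, and use Markov's inequality twice. With probability at least $e^{-d}/2$ we find that

$$
\sum_i\min\{\tau_i(T),1\}\le17\Gamma\quad\text{and}\quad\sum_{j\in T}(u\cdot x_j)^2\le2d. \tag{2.7}
$$

Hence a single set $T$ satisfies (2.7) for a fraction at least $e^{-d}/2$ of $\mathcal P$. Fix this $T$ and put $I=\{i:\tau_i(T)>1\}$.

The set $I$ has at most $17\Gamma$ elements. By Haussler's bound, the restriction of the model to $I$ is covered by $(C\Gamma/\delta^2)^{4d}$ Euclidean balls of radius $\delta/4$.

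Outside $I$, the vectors $(u\cdot x_i)_{i\notin I}$ obeying the second inequality in (2.7) form an ellipsoid of dimension at most $d$. Its semi-axes satisfy $\sum a_j^2=2d\sum_{i\notin I}\tau_i(T)\le34d\Gamma$. By comparison of volumes and the inequality of the means, it is covered by at most

$$
\prod_j(2+8a_j^2/\varepsilon^2)^{1/2}\le(2+272\,\Gamma/\varepsilon^2)^{d/2}
$$

balls of radius $\varepsilon=\delta/(4A)$.

Since $\sigma$ is $A$-Lipschitz, each pair of balls accounts for at most one element of $\mathcal P$. Thus $\#\mathcal P\le(CA^2\Gamma/\delta^2)^{5d}$. This is at most $(R/(t\delta))^{C_Ad}$, because $R\ge\delta$ and $t\le1/2$. ∎

**Corollary 2.6.** *Let $3\le d\le n$. Then (1.2) holds for the half-spaces $\{1\{\beta\cdot x>0\}:\beta\in\mathbb R^d\}$, with numerical constants. Under (2.5) it also holds for $\mathcal F_{\sigma,d}$, with constants depending only on $A$.*

*Proof.* The upper bounds follow from Theorem 2.2 and Lemma 2.5.

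For the lower bounds, let $k=\lfloor(d-1)/2\rfloor$ and $x_a=(1,a,\dots,a^{d-1})$ for $a=0,1,2,\dots$. Let $W$ be a set of at most $k$ positive integers. The polynomial $\frac12-\prod_{w\in W}(a-w)^2$ has the form $\beta\cdot x_a$. It is positive on $W$ and negative at all other integers. Multiplying $\beta$ by a large number shows that both classes satisfy the hypothesis of Theorem 2.3 for every $N$. If $n<C_0k$, use $R_n\ge R_{C_0k}\ge c$. ∎

**Remark 2.7.** The term $\log B$ cannot be dropped from Theorem 2.2. Consider the functions $\frac14+\frac12 1_W$ with $\#W\le d$ on an infinite set. For this class the order $(d/n)\log(n/d)$ is necessary even when the model is true; see Massart and Nédélec (2006).

Theorem 6 of Rakhlin, Sridharan and Tsybakov (2017) states such a lower bound for the functions $\frac34 1_W$, which would contradict Theorem 2.2. That statement needs a positive baseline. When $\eta=\frac34 1_W$, the estimator equal to $3/4$ wherever a one has been seen, and to $0$ elsewhere, has risk

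$$
\tfrac9{16}\sum_{x\in W}\mu_x\big(1-\tfrac34\mu_x\big)^n\le d/n,\qquad\text{where }\mu_x=\mathbb P\{X=x\}.
$$

## 3. Model selection

Let $\mathcal F_1,\mathcal F_2,\dots$ be models, not necessarily nested. Let $\pi_k>0$ satisfy $\sum_k\pi_k\le1$. Because Theorem 2.2 has leading constant one, a standard aggregation step carries it over to the whole sequence.

**Theorem 3.1.** *Suppose that $\mathcal F_k$ is of type $(D_k,B_k)$ for each $k$. There is an estimator $\hat\eta$ such that, for every distribution of $(X,Y)$,*

$$
\mathbb E\|\hat\eta-\eta\|^2\le\inf_k\Big\{\inf_{f\in\mathcal F_k}\|f-\eta\|^2+\frac Cn\Big[D_k\,\mathrm{LL}\Big(\frac n{D_k}\Big)+D_k\log B_k+\log\frac1{\pi_k}\Big]\Big\}.
$$

*Proof.* We may assume $n\ge2$. Compute the estimators $\hat\eta_k$ of Theorem 2.2 from the first $\lfloor n/2\rfloor$ observations. On the remaining observations, use the rule of Lemma 4.1(a), with the $\hat\eta_k$ as candidates and with weights $\pi_k$. By (2.1),

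$$
\mathbb E\,S(\hat\eta)\le\mathbb E\,S(\hat\eta_k)+\frac2n\log\frac1{\pi_k}
$$

for every $k$. Now apply Theorem 2.2. ∎

Two kinds of sieves have $B_k=1$.

* Any sequence of VC classes of classifiers qualifies, with $D_k=4V_k$. Examples are decision trees and neural networks with a thresholded output.
* So does $\mathcal F_k=\sigma\circ\mathcal L_k$, where $\sigma$ satisfies (2.5) and $\mathcal L_k$ is any linear space of functions of dimension $d_k$. Here $D_k=C_Ad_k$. No bound is needed on the coefficients, the basis functions or the design.

Remark 2.7 marks the limit of the improvement. Networks whose output can be shifted and rescaled contain $\frac14+\frac12\mathcal F_{\sigma,d}$. For $d\ge3$, a full logarithm in $n$ is then unavoidable.

## 4. A technical result

Nothing in this section is random. For $y\in\{0,1\}$ and $p,z\in[0,1]$, put

$$
r(y,p,z)=(y-p)^2-(y-z)^2+\tfrac12(z-p)^2=2(y-p)(z-p)-\tfrac12(z-p)^2 .
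$$

This function is 3-Lipschitz in $z$.

A *pass* visits the indices of a finite set $I$ in increasing order. At each index $i$ it does one of two things. Either it announces $p_i$ and then reads $y_i$, or it *defers* $i$ and does not read $y_i$. All its decisions depend on the labels only through those already read.

Part (a) of the next lemma is a form of defensive forecasting; see Chernov et al. (2010). Part (b) is related in spirit to the trade-off between mistakes and abstentions that Sayedi, Zadimoghaddam and Blum (2010) found for noiseless labels.

**Lemma 4.1.** *Consider a countable family of candidates $\xi\in[0,1]^I$, with positive weights $w(\xi)$ whose sum is at most one.*

*(a) There is a pass that defers nothing and satisfies, for all labels and all $\xi$,*

$$
\sum_{i\in I}r(y_i,p_i,\xi_i)\le\log\frac1{w(\xi)} .
$$

*(b) Let $\lambda\ge2$, $\theta=e^{-8\lambda}$ and $0<\kappa\le1$. Let $g^0\in[0,1]^I$ satisfy $\min(g_i^0,1-g_i^0)\le\theta$ for all $i$. There is a pass whose set $U$ of deferred indices satisfies, for all labels and all $\xi$,*

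$$
\lambda\sum_{i\in I\setminus U}r(y_i,p_i,\xi_i)\le\log\frac1{w(\xi)}+\kappa|\xi-g^0|^2-\frac{\kappa\theta}2\,\#U .
$$

*Proof.* In case (a), put $\lambda=1$. After each prediction, multiply the weight of $\xi$ by $\exp\{\lambda r(y_i,p_i,\xi_i)\}$. At index $i$, let $\rho$ be the law of $\xi_i$ under the current normalized weights, and define

$$
\Phi_y(p)=\int e^{\lambda r(y,p,z)}\,d\rho(z).
$$

If $\Phi_0(p_i)=\Phi_1(p_i)\le1$, then the total weight does not increase, whatever the label. The difference

$$
\Phi_1(p)-\Phi_0(p)=\int e^{\lambda r(0,p,z)}\big(e^{2\lambda(z-p)}-1\big)\,d\rho(z) \tag{4.1}
$$

is continuous in $p$, nonnegative at $p=0$ and nonpositive at $p=1$.

Hoeffding's lemma bounds $pe^{u(1-p)}+(1-p)e^{-up}$ by $e^{u^2/8}$ for all real $u$. For $0<p<1/2$, the inequality of Kearns and Saul (1998), proved in full by Berend and Kontorovich (2013), bounds the same quantity by

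$$
\exp\Big\{\frac{(1-2p)u^2}{4\log((1-p)/p)}\Big\}.
$$

Taking $u=2\lambda(z-p)$, we obtain

$$
p\,\Phi_1(p)+(1-p)\Phi_0(p)\le1 \tag{4.2}
$$

in two cases: when $\lambda=1$, and when $0\le p\le p_*:=1/(1+e^{2\lambda})$.

For (a), let $p_i$ be a zero of (4.1). By (4.2), the total weight stays at most one. In particular so does the final weight of $\xi$, and this is the assertion.

For (b), defer $i$ if $\int(z-g_i^0)^2d\rho>\theta$. In that case multiply the weight of each $\xi$ by $\exp\{-\kappa(\xi_i-g_i^0)^2\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the total weight is multiplied by at most $e^{-\kappa\theta/2}$.

Suppose that $i$ is not deferred. Because $r(1-y,1-p,1-z)=r(y,p,z)$, we may assume $g_i^0\le\theta$. Then $\int z\,d\rho\le2\sqrt\theta=2e^{-4\lambda}$. Now $r(0,p,z)=(p-z)(3p+z)/2$ has the sign of $p-z$, so the integrand in (4.1) is at most $e^{2\lambda(z-p)}-1$. Using $e^{2\lambda z}\le1+e^{2\lambda}z$ and $2\lambda p_*\ge2e^{-2\lambda}$, we get

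$$
\Phi_1(p_*)-\Phi_0(p_*)\le\exp\{-2\lambda p_*+2e^{-2\lambda}\}-1\le0 .
$$

Thus (4.1) has a zero in $[0,p_*]$, and we take it as $p_i$. By (4.2), the total weight does not increase.

At the end of the pass the total weight is at most $\exp\{-\kappa\theta\,\#U/2\}$. Comparing this with the final weight of $\xi$ proves (b). ∎

**Theorem 4.2.** *Let $G\subset[0,1]^N$, $g^0\in[0,1]^N$, $1\le D\le N$ and $B\ge1$. Suppose that the restriction of $G$ to every nonempty set of coordinates satisfies (A1), and satisfies (A2) with the restriction of $g^0$ as centre. Let $0<\kappa\le1/\log(eN/D)$. Then there is a leave-one-out rule such that, for all $y\in\{0,1\}^N$ and all $g\in G$,*

$$
|y-\hat p|^2\le|y-g|^2+\kappa|g-g^0|^2+CD\log(eB/\kappa).
$$

*Proof.* Write

$$
Q=\kappa|g-g^0|^2+D\log(eB/\kappa).
$$

It suffices to prove $|y-\hat p|^2\le|y-g|^2+CQ$, since we can then replace $\kappa$ by $\kappa/C$.

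By (A1), there is a subset $G_*\subset G$ with $\log\#G_*\le D/\kappa$ that approximates every member of $G$ to within $2D$ in $\ell_1$. Such an approximation changes $|y-g|^2$ and $|g-g^0|^2$ by at most $4D$ each. So we need only consider $g\in G_*$.

*Step 1: discretization.* Let $J\ge1$ be the smallest integer with $2^J\ge1/\kappa$, and note that $D(J+1)\le CQ$. Put

$$
\lambda_j=2^j,\qquad\theta_j=e^{-8\lambda_j},\qquad\delta_j=\sqrt D\,\kappa\theta_j,\qquad v_i=\min(g_i^0,1-g_i^0).
$$

Partition the indices into the sets

$$
W_0=\{v_i>\theta_1\},\qquad W_j=\{\theta_{j+1}<v_i\le\theta_j\}\ \ (0<j<J),\qquad W_J=\{v_i\le\theta_J\}.
$$

For $j<J$ and each integer $m\ge1$, apply (A2) on $W_j$ with $t=\theta_{j+1}$, $\delta=\delta_j$ and $R^2=mD/\kappa$. This gives at most $(B\sqrt m\,\kappa^{-3/2}e^{24\lambda_j})^D$ centres. Divide the weight $2^{-m}$ equally among them. On $W_J$, use the restrictions of $G_*$ as centres, with equal weights.

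Every $g\in G_*$ is covered at some level $m\le1+\kappa|g-g^0|^2/D$. Hence on each $W_j$ it lies within $\delta_j$ of a centre whose weight $w$ satisfies

$$
\log(1/w)\le C(D\lambda_j+Q). \tag{4.3}
$$

Join these centres into one vector $g'\in[0,1]^N$, and put $h=g-g'$. Then $|h|^2\le\sum_j\delta_j^2\le D\kappa^2$. The vector $h=h(g)$ does not depend on the labels.

*Step 2: the passes.* Put $U_{J+1}=\emptyset$. For $j=J,J-1,\dots,0$ in turn, make a pass through $I_j=W_j\cup U_{j+1}$. Let $U_j$ be the set it defers, and let $u_j=\#U_j$.

A candidate in pass $j$ has two parts. On $W_j$ it is a centre from Step 1. On $U_{j+1}$ it is a centre from an $\ell_1$-cover of radius $D$ of the restriction of $G$. Such a cover is fixed in advance for every possible set $U_{j+1}$. By (A1) it has at most $\{e(1+u_{j+1}/D)\}^D$ members, and we weight them equally. The weight of a candidate is the product of the weights of its two parts.

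For $j\ge1$, every $i\in I_j$ has $v_i\le\theta_j$, and we use Lemma 4.1(b) with $\lambda=\lambda_j$. For $j=0$ we use Lemma 4.1(a), so that $U_0=\emptyset$. Each index is predicted exactly once, and its label has not been read before that moment. Hence $p_i$ does not depend on $y_i$.

*Step 3: adding the passes.* Let $\xi^j$ be a candidate that equals $g'$ on $W_j$, with weight as in (4.3) there, and that is within $\ell_1$-distance $D$ of $g$ on $U_{j+1}$. Its squared distance from $g^0$ on $I_j$ is at most $CQ/\kappa$. Lemma 4.1 therefore gives

$$
\sum_{i\in I_j\setminus U_j}r(y_i,p_i,\xi_i^j)\le\frac1{\lambda_j}\Big\{C(D\lambda_j+Q)+D\log\Big(1+\frac{u_{j+1}}D\Big)-\frac{\kappa\theta_ju_j}2\Big\}.
$$

For $0<\varepsilon\le1$ we have $D\log(1+u/D)\le\varepsilon u+D\log(1/\varepsilon)$. With $\varepsilon=\kappa\theta_{j+1}/8$, the right side is at most

$$
C\Big(D+\frac Q{\lambda_j}\Big)+\frac{\kappa\theta_{j+1}u_{j+1}}{4\lambda_{j+1}}-\frac{\kappa\theta_ju_j}{2\lambda_j}.
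$$

Thus the entropy on a deferred set is paid for by the pass that deferred it. Summing over $j$,

$$
\sum_{j=0}^J\ \sum_{i\in I_j\setminus U_j}r(y_i,p_i,\xi^j_i)\le CQ-\sum_{j=0}^J\frac{\kappa\theta_ju_j}{4\lambda_j}. \tag{4.4}
$$

We now replace $\xi^j_i$ by $g_i'$. The two can differ only at indices that were deferred at least once, and there $|\xi_i^j-g_i'|\le|\xi^j_i-g_i|+|h_i|$. An index of $W_j$ that was ever deferred belongs to $U_j$. Hence the replacement costs at most

$$
3D(J+1)+3\sum_j\delta_j\sqrt{u_j}\le CQ+\sum_j\Big\{\frac{\kappa\theta_ju_j}{4\lambda_j}+9D\kappa\lambda_j\theta_j\Big\}.
$$

Since $\sum_j\lambda_j\theta_j\le1$, this and (4.4) give

$$
|y-p|^2-|y-g'|^2+\tfrac12|p-g'|^2\le CQ. \tag{4.5}
$$

*Step 4: correcting the discretization.* The vector $h$ is short, but it may be strongly correlated with the labels. We recover it with one further pass, in the manner of the chaining forecaster of Gaillard and Gerchinovitz (2015).

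Let $\alpha=1+4/\kappa$. Apply Lemma 4.1(a) on all the indices. As candidates take the vectors $g^0+\alpha h(g)$ for $g\in G_*$, truncated to $[0,1]$, with equal weights. Truncation can only reduce the loss, so the resulting predictions $b$ satisfy

$$
|y-b|^2\le|y-g^0-\alpha h|^2+D/\kappa .
$$

Put $a=(b-g^0)/\alpha$ and $z=y-g^0$. Expanding the squares and dividing by $\alpha$, we get

$$
-2\langle z,a\rangle+\alpha|a|^2\le-2\langle z,h\rangle+\alpha|h|^2+D. \tag{4.6}
$$

Let $\hat p$ be $p+a$ truncated to $[0,1]$. This is a leave-one-out rule. Expanding again and bounding the cross terms,

$$
\begin{aligned}
|y-\hat p|^2&\le|y-p|^2-2\langle z,a\rangle+\alpha|a|^2+\tfrac\kappa4|p-g^0|^2,\\
|y-g|^2&\ge|y-g'|^2-2\langle z,h\rangle-\kappa|g'-g^0|^2-|h|^2/\kappa .
\end{aligned}
$$

Subtract the second line from the first. Then use (4.5), (4.6) and $|p-g^0|^2\le2|p-g'|^2+2|g'-g^0|^2$. The result is

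$$
|y-\hat p|^2-|y-g|^2\le CQ+\tfrac32\kappa|g'-g^0|^2+(\alpha+1/\kappa)|h|^2+D .
$$

Since $|h|^2\le D\kappa^2$, the right side is at most $CQ$. ∎

## References

[S] The source note on least squares estimation of a conditional probability and model selection over VC-graph classes.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NIPS*.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. *Electron. Commun. Probab.* 18.

Bousquet, O. and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Inf. Inference* 10.

Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010). Supermartingales in prediction with expert advice. *Theoret. Comput. Sci.* 411.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

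Forster, J. and Warmuth, M. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *J. Mach. Learn. Res.* 16.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

Haussler, D., Littlestone, N. and Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* 115.

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* 34.

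Rakhlin, A., Sridharan, K. and Tsybakov, A. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23, 789–824.

Sayedi, A., Zadimoghaddam, M. and Blum, A. (2010). Trading off mistakes and don't-know predictions. *NIPS*.
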